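# Exact Simplicial Branch-and-Bound without Cuts: Polynomial Iteration Bounds in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The basic simplicial branch-and-bound algorithm is studied, with zero tolerance and exact arithmetic, for minimizing a concave function over a polytope with $n$ variables and $m$ constraints. The linear subproblems are assumed to return basic solutions. A subdivision rule is given under which the algorithm stops after $m^{O(n^2)}$ iterations, without cuts, local searches or changes of the objective function. If the problem is written in its slack variables, the classical ω-subdivision rule is shown to stop within $(m-n+1)^n$ iterations. For nondegenerate polytopes of fixed dimension the latter bound improves to $O(m^{\lfloor n/2\rfloor})$, which is the best possible order when $n\ge4$. Finally, for fixed $n$, a restarted version needs a number of iterations that is logarithmic in $m$ and polynomial in the number of function evaluations made by any exact deterministic black-box method on the same instance.

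**Key words:** Concave minimization, Branch-and-bound, Finite termination, ω-subdivision, Iteration bounds.

## 1. Introduction

The problem treated here is

$$\min\ f(x),\qquad x\in P=\{x\in R^n:\ a_ix\le b_i,\ i=1,\dots,m\},\tag{1.1}$$

where $P$ is bounded and has nonempty interior, and $f:R^n\to R$ is concave. The optimal value is written $f^*$ and the vertex set of $P$ is written $V(P)$. Arithmetic is assumed to be exact.

Since $f^*$ is attained at a vertex, enumeration solves (1.1) for fixed $n$ with $O(m^{\lfloor n/2\rfloor})$ evaluations of $f$ [19]. Simplicial branch-and-bound [12, 13] can be much faster, but its usual guarantee is only convergence. Locatelli and Thoai [18] showed that with bisection it may run forever. They made it finite by adding local searches, concavity cuts and updates of the objective function, and they observed experimentally that the cost then depends little on the required accuracy. Their proof gives no iteration bound, and Observation 1 below shows that with bisection none exists in terms of $n$ and $m$.

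Other finite methods are known.

- The simplicial algorithms in [1, 2] incorporate a search among the vertices of $P$.
- Those of Tam and Ban [23] and Nast [21] divide simplices along constraint hyperplanes. Counting one such division for each constraint gives a bound exponential in $m$, even for fixed $n$.
- Finite conical and rectangular algorithms appear in [10] and [22], the latter for separable functions.

For ω-subdivision, Locatelli and Raber proved convergence [16] (see also [14]). They also proved finiteness when every vertex of the initial simplex has value below $f^*$ and violates at most one constraint [17]. We know of no earlier bound polynomial in $m$ for the basic algorithm, under any subdivision rule.

This paper shows that the basic algorithm admits such bounds, and that they involve neither $f$ nor the numerical data of $P$. Section 2 recalls the algorithm. In Section 3 a rule with $m^{O(n^2)}$ iterations is constructed in the original variables. In Section 4 ω-subdivision is proved finite for every instance of (1.1) written in slack variables, and the worst-case order is determined for nondegenerate polytopes of fixed dimension $n\ge4$. In Section 5 the cost of an exact solution is bounded instance by instance. Section 6 states what remains open.

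## 2. The basic simplicial algorithm

For a simplex $S=[v_0,\dots,v_n]$ let

$$\beta(S)=\min\Big\{\sum_l\lambda_lf(v_l):\ \sum_l\lambda_lv_l\in P,\ \sum_l\lambda_l=1,\ \lambda\ge0\Big\},\tag{2.1}$$

with $\beta(S)=+\infty$ if $S\cap P=\emptyset$. By concavity, $\beta(S)$ is a lower bound for $f$ on $S\cap P$. Let $\omega(S)=\sum_l\lambda_lv_l$ for an optimal $\lambda$. Throughout the paper $\lambda$ is a *basic* optimal solution, so that $\omega(S)$ is a vertex of $S\cap P$.

The following is Algorithm 1 of [18] with zero tolerance.

**ALGORITHM 1**

1. Take a simplex $S_0\supseteq P$, and let $UB$ be the value of a feasible point. Set $\mathcal M=\mathcal P=\{S_0\}$.
2. For each $S\in\mathcal P$ compute $\beta(S)$. If it is finite, set $UB=\min\{UB,f(\omega(S))\}$.
3. Remove from $\mathcal M$ every $S$ with $\beta(S)\ge UB$. If $\mathcal M=\emptyset$, stop: $UB=f^*$.
4. Select $S=[v_0,\dots,v_n]\in\mathcal M$ with the smallest bound. Choose a point $x=\sum_l\lambda_lv_l$ of $S$ that is not a vertex. Let $\mathcal P$ consist of the simplices obtained by putting $x$ in place of one vertex $v_l$ with $\lambda_l>0$. Replace $S$ in $\mathcal M$ by these simplices and return to Step 2.

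An *iteration* is one execution of Step 4. The choice $x=\omega(S)$ is ω-subdivision. If $x$ lies on an edge, we speak of an *edge subdivision*. Bisection is the edge subdivision at the midpoint of a longest edge.

The next observation explains why finiteness alone does not settle the question of cost.

**OBSERVATION 1** *With bisection and the usual concavity cut, the number of iterations of the two modified algorithms in [18] is unbounded over the instances with $n=2$ and $m=4$.*

*Proof.* Let $P=[-1,1]^2$ and $f(x)=-\|x\|^2-\eta(x_1+x_2)$, where $0<\eta<1$. Start from the unique optimal point $(1,1)$. Let $S_0$ be a fixed triangle containing $P$ whose barycenter is $u=(-1,-1)$.

Since $f$ is strictly concave, the objective function is never updated [18, Observation 3]. The only possible cut is the one at $(1,1)$, namely $x_1+x_2\le-\eta$, and it leaves $u$ feasible. If $u=\sum_l\lambda_lv_l$ belongs to a generated simplex, the bound of that simplex is at most

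$$\sum_l\lambda_lf(v_l)=f^*+4\eta-\sum_l\lambda_l\|v_l-u\|^2 .$$

Termination therefore requires a generated vertex within distance $2\sqrt\eta$ of $u$. The points that can be generated by $K$ bisections form a finite set independent of $\eta$. This set excludes $u$, whose barycentric coordinates are not dyadic. Hence more than $K$ iterations are needed when $\eta$ is small. □

## 3. A subdivision rule with a polynomial bound in fixed dimension

Let $s_i(x)=b_i-a_ix$. Constraint $i$ *separates* two points $x,y$ if $s_i(x)s_i(y)<0$. It *crosses* a simplex if it separates two of its points. In this section a *partition* always means one obtained by successive edge subdivisions.

The first two lemmas express the idea behind [21, 23].

**LEMMA 1** *A simplex crossed by no constraint is never selected in Step 4.*

*Proof.* Each $s_i$ is either nonnegative or nonpositive on such a simplex $S$. Thus $S\cap\{s_i\ge0\}$ is a face of $S$, possibly empty, and so is $S\cap P$. If this face is empty, then $\beta(S)=+\infty$. Otherwise $\omega(S)$ is a vertex of $S$, and after Step 2 we have $\beta(S)=f(\omega(S))\ge UB$. □

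**LEMMA 2** *If $s_i$ is positive at $p$ vertices of a simplex and negative at $q$ vertices, then the simplex has a partition into $\binom{p+q}{p}$ simplices not crossed by constraint $i$.*

*Proof.* This is clear if $pq=0$. Otherwise take an edge joining a positive and a negative vertex, and subdivide it at the zero of $s_i$. The two new simplices have the counts $(p-1,q)$ and $(p,q-1)$. Induction and Pascal's identity complete the proof. □

Each application of Lemma 2 may multiply the number of simplices by $2^{\Theta(n)}$, so it cannot be afforded once for every constraint. We shall instead remove half of the crossing constraints at a cost that depends on $n$ only.

Reducing the number of crossing hyperplanes by sampling is the principle of geometric cuttings [5, 7]. The triangulations used there need not be obtainable by Step 4, so a different construction is required. It measures distances by counting separating hyperplanes, as in [6].

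Two sampling theorems will be used. Consider a family of subsets of a finite set $C$ with Vapnik–Chervonenkis (VC) dimension at most $\nu$, where $\nu\ge1$, and let $0<\alpha\le1/2$.

**(A)** There is a multiset $R$ of $O(\nu/\alpha^2)$ elements of $C$ such that, for every set of the family, the fractions of $R$ and of $C$ lying in that set differ by at most $\alpha$ [15].

**(B)** For any positive weights on $C$, there is a set of $O((\nu/\alpha)\log(1/\alpha))$ elements that meets every set of the family whose relative weight exceeds $\alpha$ [3, 11].

We also use the standard count of the faces of a hyperplane arrangement. On an affine space of dimension less than $d$, any $r\ge d$ affine functions have at most

$$\sum_{j<d}2^j\binom rj\le\Big(\frac{2er}{d}\Big)^d\tag{3.1}$$

sign vectors in $\{-,0,+\}^r$.

**DEFINITION 1** Let $C$ be a nonempty set or multiset of constraints. The *$C$-width* of a simplex $G$ is the maximum, over $x,y\in G$, of the fraction of the members of $C$ that separate $x$ and $y$.

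The next lemma will be applied to faces of every dimension. It matters that the exponent grows only polynomially with $t$.

**LEMMA 3** *Let $G$ be a simplex with $d\ge2$ vertices, let $C$ be a nonempty set of constraints, and let $t\ge1$ be an integer. Then $G$ has a partition into $2^{O(d^2t^3)}$ simplices of $C$-width at most $2^{-t}$.*

*Proof.* Associate with each pair $x,y\in G$ the set of constraints in $C$ that separate them. If this family shatters $r\ge d$ constraints, then $2^r\le(2er/d)^{2d}$ by (3.1). Hence its VC dimension is $O(d)$.

Apply (A) with $\alpha=2^{-t-1}$. After repeating the multiset if necessary, we obtain $R$ of size $r$ with $d\le r=O(d4^t)$. It suffices to bring the $R$-width down to $2^{-t-1}$. This is done in $t+1$ phases, one for each $\delta=1,1/2,\dots,2^{-t}$. A phase reduces the $R$-width from at most $\delta$ to at most $\delta/2$.

Fix a phase, and let $G'\subseteq G$ be a simplex with $d$ vertices and $R$-width at most $\delta$. Call an ordered pair of sign vectors on $R$ *distant* if the two vectors have opposite nonzero signs in more than $\delta r/2$ positions. Let $H$ be the number of distant pairs realized by pairs of points of $G'$, and put $\gamma=2(t+1)d$. We prove by induction on $H$ that $G'$ has a partition into at most

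$$\max\{1,(eH)^\gamma\}\tag{3.2}$$

simplices of $R$-width at most $\delta/2$.

For $H=0$ no subdivision is needed. Let $H\ge1$. For $i\in R$, let $\theta_i$ be the fraction of these $H$ pairs that constraint $i$ separates. By the definition of a distant pair,

$$\sum_{i\in R}\theta_i>\delta r/2.\tag{3.3}$$

Choose $o\in G'$ outside the hyperplanes of all constraints that cross $G'$. Let $u_i$ be the number of vertices of $G'$ that constraint $i$ separates from $o$. The bound on the width gives $\sum_{i\in R}u_i\le d\delta r$.

Put $c_i=\ln\binom d{u_i}$. The inequality $\binom duz^u\le(1+z)^d$, with $z=2^{-t}$, gives $c_i\le d2^{-t}+tu_i$. Since $2^{-t}\le\delta$, it follows that

$$\sum_{i\in R}c_i\le(t+1)d\delta r=\gamma\delta r/2.\tag{3.4}$$

By (3.3) and (3.4), some $i$ satisfies $c_i<\gamma\theta_i$. In particular $\theta_i>0$, so this constraint crosses $G'$, and $u_i$ is one of the numbers $p,q$ in Lemma 2. That lemma divides $G'$ into at most $e^{c_i}\le e^{\gamma\theta_i}$ simplices.

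None of these simplices realizes a pair separated by constraint $i$. Each therefore realizes at most $(1-\theta_i)H\le e^{-\theta_i}H$ distant pairs. By induction, and because $e^{1-\theta_i}H\ge1$, each has a partition of the required kind into at most $(e^{1-\theta_i}H)^\gamma$ simplices. Multiplying by $e^{\gamma\theta_i}$ proves (3.2).

Finally, (3.1) gives $H\le(2er/d)^{2d}=2^{O(dt)}$. One phase thus multiplies the number of simplices by $2^{O(d^2t^2)}$, and there are $t+1$ phases. □

A small constant width does not by itself make the crossing constraints few, because different edges may be crossed by different constraints. The remedy is to impose smaller widths on smaller faces, where Lemma 3 is cheaper.

**PROPOSITION 1** *Let $C$ be the set of constraints crossing an $n$-simplex $S$. Then $S$ has a partition into $2^{O(n^2)}$ simplices, each crossed by at most $|C|/2$ constraints.*

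*Proof.* Assume $C\ne\emptyset$. Label the vertices by $0,\dots,n$. In every subdivision, give the new point the label of the vertex it replaces.

Split the set of labels into two parts whose sizes differ by at most one, and continue in the same way down to singletons. Call the resulting sets *groups*, with the whole set at level $0$. Level $j$ has at most $2^j$ groups. A group at this level that is not a singleton has at most

$$\lceil(n+1)/2^j\rceil\le2(n+1)/2^j$$

elements. In every simplex of the current partition, each group spans a face.

Process the groups that are not singletons in order of increasing level. For a group of level $j$, apply Lemma 3 with $t=2j+2$ to its face in every current simplex. An edge subdivision of this face is also an edge subdivision of the simplex. It shrinks the faces of the groups containing the given group, and leaves the faces of disjoint groups unchanged. All widths achieved earlier are therefore preserved.

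The logarithm of the final number of simplices is at most

$$\sum_{j\ge0}2^j\,O\Big(\frac{n^2}{4^j}(j+1)^3\Big)=O(n^2).$$

Fix a final simplex. Assign each constraint $i$ that crosses it to an inclusion-minimal group whose face it crosses. This group is not a singleton, and the faces of its two parts are not crossed. Hence $s_i$ is nonnegative on one of those faces and nonpositive on the other, and it vanishes identically on neither. So constraint $i$ separates their barycenters.

By the bound on the width, at most $2^{-2j-2}|C|$ constraints are assigned to any one group of level $j$. The total is at most

$$\sum_{j\ge0}2^j\,2^{-2j-2}|C|=|C|/2.\qquad\square$$

**THEOREM 1** *There is an absolute constant $c$ with the following property. For every $P$ and every initial simplex $S_0\supseteq P$, there is a rule using only edge subdivisions under which Algorithm 1 stops after at most $m^{cn^2}$ iterations, for every concave function $f$.*

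*Proof.* Apply Proposition 1 to $S_0$, then to each resulting simplex, and so on. After $\lfloor\log_2m\rfloor+1$ rounds no simplex is crossed by any constraint. The subdivisions form a binary tree with $m^{O(n^2)}$ leaves.

In Step 4, subdivide the selected simplex as this tree prescribes. By Lemma 1 a leaf is never selected. Hence the number of iterations is at most the number of internal nodes. □

**REMARK 1** The tree can be generated as it is needed. For fixed $n$, the multisets $R$ in the construction have bounded size and the number of sign vectors is polynomial in $m$. Every choice can therefore be made by exhaustive search, with polynomially many arithmetic operations.

**REMARK 2** The construction does not use the inclusion $S_0\supseteq P$. Any preferred rule may thus be used down to a depth $K$, and the present rule below that depth. The number of iterations is then at most $(n+1)^Km^{O(n^2)}$.

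## 4. Finiteness of ω-subdivision in slack variables

Since $P$ is bounded, some combination of the $a_i$ with positive coefficients is zero. The same combination of the $s_i$ is constant, and it is positive because $P$ has an interior point. After scaling the constraints we may assume that $\sum_is_i(x)=1$ for all $x$.

The affine map $s=(s_1,\dots,s_m)$ is injective. Let

$$\Delta=[e_1,\dots,e_m],\qquad L=s(R^n),\qquad Q=s(P)=\Delta\cap L,$$

where $e_1,\dots,e_m$ are the unit vectors of $R^m$. Let $\pi:R^m\to R^n$ be any affine map with $\pi(s(x))=x$. Then (1.1) is equivalent to

$$\min\ F(y)=f(\pi(y)),\qquad y\in Q.\tag{4.1}$$

Algorithm 1 applies to (4.1) as it stands, with $S_0=\Delta$ and with simplices that have $m$ vertices. None of its steps requires the feasible set to be full-dimensional. Redundant constraints are allowed in this section. We call $P$ *nondegenerate* if exactly $n$ constraints are active at each vertex.

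**THEOREM 2** *Applied to (4.1) with $S_0=\Delta$, Algorithm 1 with ω-subdivision stops after at most $(m-n+1)^n$ iterations. If $P$ is nondegenerate, it stops after at most $e\,n!\,|V(P)|$ iterations, which is $O(m^{\lfloor n/2\rfloor})$ for fixed $n$.*

*Proof.* For $I\subseteq\{1,\dots,m\}$ let

$$Q_I=\{y\in Q:\ y_i=0\text{ for }i\notin I\}.$$

This is a face of $Q$, and we give the empty face dimension $-1$. We prove by induction on $t$ that every generated simplex $S$ of depth $t$ has the following form:

> its vertices are points $w_1,\dots,w_t\in Q$ and the unit vectors $e_i$, $i\in I$, where $|I|=m-t$ and $\dim Q_I\le n-t$.

This holds for $\Delta$. Suppose that it holds for $S$. Then

$$S\cap Q=\operatorname{conv}\big(\{w_1,\dots,w_t\}\cup Q_I\big).\tag{4.2}$$

For $t=0$ this is trivial. For $t>0$, write a point of $S\cap Q$ as $(1-\tau)w+\tau z$, where $w$ is a convex combination of the $w_j$ and $z$ is a convex combination of the $e_i$, $i\in I$. Both the point and $w$ lie in the affine space $L$. So if $\tau>0$, then $z\in L$, that is, $z\in Q_I$. The reverse inclusion is clear.

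Suppose that $S$ is selected in Step 4. Then $\beta(S)<UB\le F(\omega(S))$, so $\omega(S)$ is not a vertex of $S$. It is, however, a vertex of $S\cap Q$. By (4.2) it is a vertex of $Q_I$, and hence of $Q$.

Consequently the barycentric coordinates of $\omega(S)$ in $S$ vanish at $w_1,\dots,w_t$. Each new simplex is obtained by replacing some $e_i$ with $\omega(S)_i>0$ by $\omega(S)$. The face $Q_{I\setminus\{i\}}$ of $Q_I$ does not contain $\omega(S)$, so it has smaller dimension than $Q_I$. This completes the induction.

A selected simplex has $Q_I\ne\emptyset$, and therefore depth at most $n$. It has at most $m-n$ children, since a vertex of $Q$ has at least $n$ zero coordinates. The number of iterations is thus at most

$$\sum_{t=0}^n(m-n)^t\le(m-n+1)^n.$$

Now let $P$ be nondegenerate. A selected simplex $S$ of depth $t$ is determined, within the tree, by the sequence of the $t$ distinct indices removed on the path to it. All these indices are among the $n$ zero coordinates of the vertex $\omega(S)$. There are at most $|V(P)|\,n!/(n-t)!$ such sequences. Summing over $t$ gives the bound $e\,n!\,|V(P)|$. The last assertion follows from the upper bound theorem [19]. □

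**REMARK 3** The proof shows that, in slack variables, ω-subdivision carries out the recursive coning of faces known from volume computation [9]. The bound of a selected simplex is the minimum of the initial affine underestimator over a face of $Q$. In this respect the method is related to vertex ranking [20]. No claim is made that its bounds are as strong in practice as those obtained in the original variables.

The order in Theorem 2 cannot be improved by changing the rule.

**OBSERVATION 2** *For fixed $n\ge4$ and arbitrarily large $m$, there are nondegenerate instances on which Algorithm 1 needs $\Omega(m^{\lfloor n/2\rfloor})$ iterations. This holds under every subdivision rule, both for (1.1) and for (4.1).*

*Proof.* Let $P$ be the product of $\lfloor n/2\rfloor$ regular $q$-gons centered at the origin, with an additional factor $[-1,1]$ if $n$ is odd. Let $f(x)=-\|x\|^2$. Then $m\le\lfloor n/2\rfloor q+2$, there are at least $q^{\lfloor n/2\rfloor}$ vertices, and all of them are optimal. In the original variables, read $s$ and $\pi$ as the identity.

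At termination, for each $v\in V(P)$ the point $s(v)=\sum_l\lambda_lv_l$ lies in a removed simplex. Hence

$$\sum_l\lambda_lf(\pi(v_l))\ge f^*=f(v).$$

Strict concavity forces $\pi(v_l)=v$ whenever $\lambda_l>0$. So each vertex of $P$ is the image of a generated vertex. The initial simplex has at most $m$ vertices, and each iteration adds one point. At least $|V(P)|-m$ iterations are therefore needed. □

## 5. An exact algorithm whose cost adapts to the instance

Branch-and-bound is attractive because many instances are much easier than the worst case. This section shows that, up to a polynomial in fixed dimension and a factor $\log m$, this advantage can be retained with no dependence on accuracy.

Fix an $n$-simplex $S_0\supseteq P$. For a set $R$ of constraints let

$$P_R=\{x\in S_0:\ s_i(x)\ge0,\ i\in R\}.$$

**DEFINITION 2** A set $B$ of constraints is *sufficient* if $f\ge f^*$ on $P_B$. The smallest positive integer that bounds the size of some sufficient set is denoted by $k$.

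The number $k$ is small whenever optimality has a short exact proof.

**PROPOSITION 2** *(a) Let a polyhedron $D\supseteq P$ with $q$ facets be covered by convex sets $D_1,\dots,D_N$. Suppose that each $D_j$ either misses $P$, or carries a convex function $\varphi_j\le f$ with $\varphi_j\ge f^*$ on $D_j\cap P$. Then $k\le n(N+q)$.*

*(b) Consider a deterministic method that returns the exact minimum over $P$ of every concave function, using only its values and supergradients at finitely many points. If the method queries $f$ at $E$ points, then $k\le n\binom{E+1}{n+1}$.*

*Proof.* By linear programming duality, each linear inequality valid for $P$ is implied by at most $n$ of the constraints. It therefore suffices to find a polyhedron $T\supseteq P$ on which $f\ge f^*$, described by at most $N+q$ inequalities in case (a) and by at most $\binom{E+1}{n+1}$ in case (b).

(a) Put $U_j=D_j$ if $D_j$ misses $P$, and otherwise put $U_j=\{x\in D_j:\varphi_j(x)<f^*\}$. Each $U_j$ is convex and disjoint from $P$. Hence some closed halfspace contains $P$ and has no point of $U_j$ in its interior. Let $T$ be the intersection of $D$ with these $N$ halfspaces. Then $f\ge f^*$ on the interior of $T$, which is nonempty, and by continuity on all of $T$.

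(b) Let $W$ be the set of queried points, and let

$$K=\operatorname{conv}\{(w,f(w)):w\in W\}+\{(0,-\tau):\tau\ge0\}.$$

Suppose that $(x,f^*)\notin K$ for some $x\in P$. Separate this point strictly from $K$, tilting the hyperplane slightly if it is vertical. This gives an affine function $\ell$ with $\ell>f$ on $W$ and $\ell(x)<f^*$. The concave function $\min\{f,\ell\}$ agrees with $f$ near $W$ but has a smaller minimum over $P$. The method would return the same value for both functions, a contradiction.

Thus $T=\{x:(x,f^*)\in K\}$ contains $P$, and $f\ge f^*$ on $T$ by concavity. The polyhedron $K$ is full-dimensional and is generated by $E$ points and one ray. It therefore has at most $\binom{E+1}{n+1}$ facets, and these describe $T$. □

Part (a) applies to the leaves of any finite branch-and-bound tree that has zero tolerance, a polyhedral root, convex partition sets and convex underestimators. The partition sets need not be simplices.

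The next algorithm finds a sufficient set by the reweighting technique of Clarkson [8], in the form given by Brönnimann and Goodrich [4]. It does not need to know $k$. Step 5 deals with the case in which a relaxation already has the value $f^*$, although the minimizer found for it is infeasible.

**ALGORITHM 2**

1. Set $\kappa=1$ and $UB=+\infty$.
2. Give every constraint weight $1$, and set $j=0$.
3. Choose a set $R$ of $O(n\kappa\log2\kappa)$ constraints such that, for every point of $P_R$, the constraints it violates have relative weight at most $1/(2\kappa)$.
4. Find a minimizer $x_R$ of $f$ over $P_R$, using ω-subdivision in the slack variables of $P_R$.
5. For each set of at most $n$ inequalities defining $P_R$, use linear programming to find a point of $P$ at which they are all active, if there is one. Update $UB$ with the values of these points. If $f(x_R)\ge UB$, stop.
6. Double the weights of the constraints violated by $x_R$, and increase $j$ by one. If $j\le6\kappa\ln m$, go to Step 3. Otherwise double $\kappa$ and go to Step 2.

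The set in Step 3 exists by (B). Indeed, by (3.1), the sets of constraints violated by single points form a family of VC dimension $O(n)$.

**THEOREM 3** *Algorithm 2 stops with $UB=f^*$. For fixed $n$, the total number of branch-and-bound iterations in Step 4 and of linear programs in Step 5 is*

$$O\big(k^{n+1}\log^n(2k)\,\log m\big),$$

*where the constant depends on $n$ only. In particular, this number is at most $\log m$ times a polynomial in $N+q$, and at most $\log m$ times a polynomial in $E$, with $N$, $q$ and $E$ as in Proposition 2.*

*Proof.* Since $f(x_R)\le f^*\le UB$, the result is correct if the algorithm stops.

We first show that it stops whenever $f(x_R)=f^*$. Let $x^*$ solve (1.1), and let $G$ be the face of $P_R$ that has $x^*$ in its relative interior. A concave function that attains its minimum at a relative interior point is constant, so $f=f^*$ on $G$. The face $G$ is obtained by making at most $n$ inequalities active. Step 5 therefore finds a point of $G\cap P$, and the algorithm stops.

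Let $B$ be a sufficient set with $|B|\le k$. Whenever Step 6 is reached, we have $f(x_R)<f^*$, so $x_R$ violates a member of $B$. By Step 3, the doubling multiplies the total weight by at most $1+1/(2\kappa)$.

Suppose that $\kappa\ge k$. After $j\ge1$ executions of Step 6 with this value of $\kappa$, some member of $B$ has weight at least $2^{j/\kappa}$. Comparison with the total weight gives

$$2^{j/\kappa}\le m\,e^{j/(2\kappa)},\qquad\text{so}\qquad j\le\frac{\kappa\ln m}{\ln2-1/2}<6\kappa\ln m .$$

Hence the algorithm stops without doubling $\kappa$ again. It follows that $\kappa<2k$ throughout, and that Step 3 is executed $O(k\log m)$ times.

Each $P_R$ is described by $r=O(nk\log2k)$ inequalities. By Theorem 2, Step 4 takes at most $r^n$ iterations. Step 5 solves at most $(r+1)^n$ linear programs. Multiplying gives the stated bound, and Proposition 2 gives the last assertion. □

## 6. Conclusion

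The basic simplicial algorithm can be made exact through the choice of subdivision points alone, with a number of iterations that is polynomial in $m$ for each fixed dimension. In slack variables the classical ω-subdivision rule already has this property. For nondegenerate polytopes of fixed dimension $n\ge4$, it attains the optimal worst-case order. With restarts, and for fixed $n$, its iteration count is also at most $\log m$ times a polynomial in the number of evaluations made by any exact deterministic black-box method on the same instance. None of these bounds involves a tolerance or the gap between the best and second best vertices.

The exponent in the original variables has not been determined. Theorem 1 gives $O(n^2)$, whereas the lower bound proved here is $\lfloor n/2\rfloor$. Theorem 2 says nothing about ω-subdivision in the original variables, and the polynomial in Theorem 3 is not claimed to be optimal. The results are theoretical, and the practical behavior of these rules has not been tested.
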